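# Fast Adversarial Training with a Low Robust Loss Curve: Tight Bounds in the Convex-Concave Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast adversarial training saves attack steps, but the robust loss can rise sharply during training. Huang et al. (2022) analyze their remedy, ATAS, through a regret that dominates the area under the excess robust loss curve. We determine how small this area can be. The losses are convex and Lipschitz in the parameters, and concave and smooth in the input. A query is one full-batch gradient evaluation, and the dimensions are unrestricted. Let $a$ be the Lipschitz constant times the parameter diameter, and let $b$ be the input smoothness times the squared Euclidean diameter of the $\ell_\infty$ ball. In terms of these two constants, the optimal area after $T$ queries is
$$\Theta\big(\min\{aT,\ a\sqrt T+a^{12/17}b^{5/17}T^{7/17}\}\big).$$
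We also give the tight tradeoff between the number of queries and the mean excess loss of the queried models. For $\delta\le a/96$ and $b\ge a^2/\delta$, any method that reduces the excess from $2\delta$ to $\delta$ with the optimal order of queries must, on some instance, pass through models with excess $\Omega(a^{2/5}\delta^{3/5})$. The lower bounds hold for all randomized methods. A deterministic method matches them by combining stored perturbations with occasional strong attacks.

## 1 Introduction

Adversarial training [14] fits a model to the worst perturbation of each training instance. With the clean inputs shifted to the origin, it solves
$$\min_{\theta\in\Theta}P(\theta),\qquad P(\theta)=\max_{\mathbf x\in X^n}\phi(\theta,\mathbf x),\qquad \phi(\theta,\mathbf x)=\frac1n\sum_{i=1}^n\ell_i(\theta,x_i),$$
where $X=[-\varepsilon,\varepsilon]^d$. We write $P^*=\min P$ and call $\Delta(\theta)=P(\theta)-P^*$ the *excess* of $\theta$.

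Fast methods replace the maximization by one step from a random or stored perturbation [21, 24]. They are prone to catastrophic overfitting, in which the model keeps defeating the cheap attack while its robust loss rises. Huang et al. [10] respond with ATAS, which scales the attack step of each instance by the inverse of its input gradient norm. They study it in the convex-concave setting through the regret
$$R(T)=\sum_{t=1}^T\Big[\max_{\mathbf x}\phi(\theta^t,\mathbf x)-\min_\theta\phi(\theta,\mathbf x^t)\Big]\ \ge\ \sum_{t=1}^T\Delta(\theta^t)=:S(T).$$
The part $S(T)$ is the area under the excess robust loss curve. It records any loss of robustness during training, and it ignores the quality of the perturbations.

The bound stated in [10] has order $a\sqrt T+\bar G_xD_x\sqrt T+b/n^2$. Here $\bar G_x$ is the mean input gradient norm and $D_x$ is the Euclidean diameter of $X$. The adaptive step size serves to shrink the middle term. We ask how far this can go: what is the best bound on $S(T)$ in which the input gradient norms do not appear at all?

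We answer this question for full-batch first-order queries in unrestricted dimension, under Assumption 4.1. We make three contributions.

1) We show that the optimal area is $\Theta(\min\{aT,\ a\sqrt T+a^{12/17}b^{5/17}T^{7/17}\})$. For fixed $a,b$ and large $T$, this is the rate of ordinary convex training. However, no method attains $O(a\sqrt T+b)$ uniformly.

2) We find the cost of reducing the excess from $2\delta$ to $\delta$ while the queried models have mean excess at most $\Lambda$. For $\delta\le a/96$ and $\Lambda$ at least a large constant times $\delta$, the number of queries is
$$\Theta\Bigg(\frac{a^2}{\delta^2}+\frac a\delta\sqrt{\frac b\delta}+\Big(\frac a\delta\Big)^{6/5}\sqrt{\frac b\Lambda}\Bigg).\tag{1}$$
The third term, which is the price of keeping the curve low, is our main finding.

3) We give a deterministic method, *Adversarial Training with Checks* (ATC), that attains both bounds. With a logarithmic loss, it also controls the excess of every individual model that it queries.

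## 2 Background and Related Work

### 2.1 Minimax Optimization.

For Lipschitz convex minimization, the points at which gradients are taken can themselves converge at the optimal rate [5, 16]. Cai et al. [2] obtain an analogue for games with linear utilities, and note that their reduction does not cover general convex-concave problems. Rates for the played iterates are also known for smooth monotone games [3] and for stochastic problems [11, 25]. Fiegel et al. [8] prove a lower bound for played iterates under uncoupled bandit feedback.

These works on games evaluate both players. We evaluate only the model, allow exact gradients and full coordination, and assume no Lipschitz bound on the coupling between the players.

Another line of work evaluates only the final output. It includes gradient sliding [12] and accelerated minimax methods [19]. The recent paper [26] shows that nonlinear smooth coupling can force a mixed term in the complexity. The first two terms of (1) are of this kind, and the first is classical [15]. To our knowledge, the third term and the resulting regret are new.

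Our lower bound builds on smoothed chains [9] and on hiding a chain in random directions [4, 7, 22]. Its new element is a pair of attacks on one chain: the slope of one attack is controlled by the robust loss that the other creates.

### 2.2 Fast Adversarial Training.

Catastrophic overfitting was reported by Wong et al. [21]. Stored perturbations are used in ATTA [24] and ATAS [10]. Li et al. [13] monitor training with a multi-step attack and switch to it when robustness drops, which is the closest empirical precursor of ATC.

ATC also borrows several tools from optimization:

- gradient evaluation between an iterate and an average [5, 6, 16];
- the midpoint step of Lookahead [23];
- Polyak's switching subgradient steps [17];
- an accelerated gradient method in the form given by Tseng [20].

## 3 Motivation

**Single-Step Attacks.** The proofs in [10] telescope distances to a fixed comparison point. Such arguments control averaged iterates, and do not control the individual terms of $R(T)$.

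For example, let $n=1$ and $\ell(\theta,x)=\theta x$ on $[-1,1]^2$. The non-adaptive method of [10] is then $x'=x+\eta\theta$, $\theta'=\theta-\eta x'$ with $\eta=2/\sqrt T$. It conserves $\theta^2+x^2+\eta\theta x$, as in [1], so from $(1/2,0)$ it never meets the boundary when $T\ge4$. The update has determinant $1$ and trace $2-\eta^2$. Hence $\theta^t$ is a sinusoid with amplitude at least $1/2$ and period $\Theta(\sqrt T)$, and $S(T)=\sum_t|\theta^t|=\Omega(T)$. Thus Theorem 4.2 of [10] fails for $R(T)$ as defined there. We use no result of [10] below.

**Multi-Step Attacks.** Let $A=a/\delta$. An accelerated attack reaches accuracy $\delta$ in $O(1+\sqrt{b/\delta})$ queries. Running it before each of $A^2$ subgradient steps keeps the mean excess at $O(\delta)$. The resulting area bound is $O(a\sqrt T+a^{4/5}b^{1/5}T^{3/5})$.

**Balancing the Two.** An informal count explains the exponent $6/5$. Suppose that gradients are taken only a fraction $s$ of the way from a slowly moving average to the current iterate. Attack errors are then magnified by $1/s$, and warm-started attacks cost as much as $A/\sqrt s$ strong attacks in total. In exchange, the queried model moves slowly and needs only about $s^2A^2$ tests by a strong attack. The two costs meet at $s=A^{-2/5}$, where both equal $A^{6/5}$.

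## 4 Algorithms

**Assumption 4.1.** The set $\Theta$ is compact and convex, with Euclidean diameter at most $D_\theta$. The losses are differentiable and satisfy:

1. Each $\ell_i$ is convex in $\theta$, and $\frac1n\sum_i\|\nabla_\theta\ell_i(\theta,x_i)\|^2\le G_\theta^2$.
2. Each $\ell_i$ is concave and $L_x$-smooth in $x_i$.

Put $D_x=2\varepsilon\sqrt d$, $a=G_\theta D_\theta>0$ and $b=L_xD_x^2>0$. The method knows the domains and these constants.

A *query* at $(\theta^t,\mathbf x^t)\in\Theta\times X^n$ returns the value and both gradients of every $\ell_i$ at $(\theta^t,x_i^t)$. Each attack step counts as a query. We write $\Delta_t=\Delta(\theta^t)$. The letters $C$ and $c_0$ denote positive absolute constants.

To describe ATC, give $X^n$ the norm $(\frac1n\sum_i\|x_i\|^2)^{1/2}$. Rescale so that $G_\theta=D_\theta=D_x=1$. Then $a=1$, and $\phi$ is $b$-smooth in $\mathbf x$. Let $\phi_\mu=\phi-\frac\mu2\|\mathbf x\|^2$. All proofs are in the appendix.

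**Lemma 4.1.** *Let $\mathbf z\in X^n$, $\lambda>0$ and $\mu\ge0$. With $\lceil2\sqrt{b/\lambda}\rceil$ queries at the model $\theta$, a routine $\mathrm{Attack}(\theta,\mathbf z,\lambda,\mu)$ returns $\hat{\mathbf x},\mathbf z'\in X^n$ such that, for all $\mathbf x\in X^n$,*
$$\phi_\mu(\theta,\mathbf x)-\phi_\mu(\theta,\hat{\mathbf x})\le\frac\lambda2\|\mathbf x-\mathbf z\|^2-\frac{\lambda+\mu}2\|\mathbf x-\mathbf z'\|^2.$$

A *strong attack* is the call $\mathrm{Attack}(\theta,0,2\Lambda,0)$. It finds a loss of at least $P(\theta)-\Lambda$.

ATC keeps an anchor $\bar\theta$, an iterate $v$, a checkpoint $c$ and a stored perturbation $\mathbf z$. It queries models of the form $\theta[v]=(1-s)\bar\theta+sv$. Its parameters are
$$r=\delta^{3/5},\quad s=\frac\Lambda r,\quad \mu=\frac\delta2,\quad \eta=\frac\delta4,\quad M=\Big\lceil\frac{16s}{\delta^2}\Big\rceil,\quad J=\Big\lceil\frac5s\Big\rceil.$$

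> **Algorithm 1: ATC**
>
> **Input:** $\delta$, $\Lambda$, and a model $\bar\theta_0$ with excess at most $2\delta$.
>
> 1. Set $\bar\theta=c=\bar\theta_0$. Let $B$ be $7\Lambda$ plus the loss found by a strong attack on $\bar\theta_0$.
> 2. For each phase $j=0,\dots,J-1$:
>    - Set $v=c$ and $\mathbf z=0$.
>    - For $t=1,\dots,M$:
>      - Set $\theta_t=\theta[v]$ and $(\mathbf x_t,\mathbf z)\leftarrow\mathrm{Attack}(\theta_t,\mathbf z,\mu t,\mu)$.
>      - Set $v\leftarrow\Pi_\Theta\big(v-\eta\nabla_\theta\phi(\theta_t,\mathbf x_t)\big)$.
>      - If $\|v-c\|\ge r$ or $t=M$, set $c\leftarrow(c+v)/2$, run Check, and set $v\leftarrow c$.
>    - Set $\bar\theta_{j+1}=\frac1M\sum_t\theta_t$. Move $\bar\theta$ to $\bar\theta_{j+1}$ in $\lceil1/r\rceil$ equal steps, running Check after each.
> 3. Return $\frac1J\sum_{j<J}\bar\theta_j$.
>
> **Check:** Test $\theta[c]$ with a strong attack $\mathbf x$. If $\phi(\theta[c],\mathbf x)\le B$, the test passes and Check ends. Otherwise set $c\leftarrow\Pi_\Theta\big(c-r\nabla_\theta\phi(\theta[c],\mathbf x)\big)$ and repeat.

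Once $t\ge4b/\mu$, the attack in the training loop is a single step from the stored perturbation.

**Theoretical Analysis of ATC.** We state the guarantees in the original units.

**Theorem 4.1 (Query Bound for ATC).** *Under Assumption 4.1, let $0<\delta\le a/2$ and $\delta\le\Lambda\le a^{2/5}\delta^{3/5}$. Put $Q=(a/\delta)^2+(a/\delta)^{6/5}\sqrt{b/\Lambda}$. From a model with excess at most $2\delta$, ATC returns one with excess at most $\delta$ using at most $CQ$ queries. These queries satisfy*
$$\sum_t\Delta_t\le C\Lambda Q,\qquad \max_t\Delta_t\le C\Lambda\log(a/\delta).$$

**Theorem 4.2 (Regret Bound for ATC).** *Under Assumption 4.1, successive runs of ATC give a deterministic method that, from any starting model and for every $T$, satisfies*
$$S(T)\le C\big(a\sqrt T+a^{12/17}b^{5/17}T^{7/17}\big),$$
$$\Delta_T\le C\log(2T)\big(aT^{-1/2}+a^{12/17}b^{5/17}T^{-10/17}\big).$$

## 5 Lower Bounds

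**Methods.** A method is any randomized measurable rule that chooses each query from the previous answers. A step of a mini-batch method such as ATAS can be simulated by two queries, so such methods are covered.

**Theorem 5.1 (Lower Bound for All Methods).** *Fix $a,b>0$, $0<\delta\le a/96$, $n,T\ge1$, a method, and any one of the inequalities*
$$\text{(i) } T\ge c_0\frac{a^2}{\delta^2},\qquad \text{(ii) } T\ge c_0\frac a\delta\sqrt{\frac b\delta},\qquad \text{(iii) } \sum_{t=1}^T\sqrt{\Delta_t}\ge c_0\Big(\frac a\delta\Big)^{6/5}\sqrt b.$$
*In sufficiently high dimension, there is an instance satisfying Assumption 4.1 on which the following holds with probability at least $3/4$: either $\Delta_t>\delta$ for all $t\le T$, or the chosen inequality holds. The losses are smooth in $\theta$, and $\Theta$ is a Euclidean ball whose center, the starting model, has excess at most $2\delta$.*

**Theorem 5.2 (Optimal Regret and Tradeoff).** *Consider all instances, of any dimension, that satisfy Assumption 4.1 with given $a,b,n$.*

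1. *The minimax value of $\mathbb E\,S(T)$ is $\Theta(\min\{aT,\ a\sqrt T+a^{12/17}b^{5/17}T^{7/17}\})$.*
2. *Let $0<\delta\le a/96$ and $C\delta\le\Lambda\le\infty$. Require a method to achieve $\Delta_T\le\delta$ and $S(T)\le\Lambda T$ with probability at least $1/2$, from any starting model with excess at most $2\delta$. The least $T$ for which this is possible is given by (1).*

*In part 2, one may instead require $\Delta_t\le\Lambda$ for every $t$. The lower bound is unchanged. The upper bound holds with $\Lambda/\log(a/\delta)$ in place of $\Lambda$, provided this is at least $C\delta$.*

**Comparison with the ATAS Bound.** Since $R(T)\ge S(T)$, the lower bound also applies to the regret of [10]. At $b=a\sqrt T$ it equals $\Omega(aT^{19/34})$, whereas $a\sqrt T+b=2a\sqrt T$. So no choice of step sizes, sampling rule or attack can simply remove the input gradient term. For $S(T)$, that term can be replaced by $a^{12/17}b^{5/17}T^{7/17}$, which dominates $a\sqrt T$ exactly when $b\ge aT^{3/10}$.

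**Unavoidable Loss of Robustness.** Suppose $b\ge a^2/\delta$. With no constraint on the intermediate models, the optimal number of queries is $\Theta(\frac a\delta\sqrt{b/\delta})$. By (iii) and Cauchy-Schwarz, a method within a constant factor of this count has mean excess $\Omega(a^{2/5}\delta^{3/5})$ on some instance, with constant probability. Its excess therefore rises by a factor $\Omega((a/\delta)^{2/5})$ above the starting level. This is a convex counterpart of catastrophic overfitting, and it is forced by the speed of the method.

## 6 Conclusion

For convex-concave adversarial training with a smooth attack problem, we found the optimal area under the excess robust loss curve and its tradeoff with the number of queries. When attacks dominate the cost, halving the excess takes the work of $a/\delta$ strong attacks. Doing so with a low curve takes the work of $(a/\delta)^{6/5}$.

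The upper bounds count full passes over the data. The hard instances are high-dimensional, their smoothness in $\theta$ is not uniformly bounded, and we impose no separate bound on their input gradients. We do not determine the optimal rates under such additional bounds, or per single-instance gradient. We make no claim about nonconvex networks.

---

# Appendix

Appendix A proves the upper bounds, in the normalized units of Section 4. Appendix B constructs the hard instances and proves the results of Section 5.

## A Proof of Section 4

### A.1 Proof of Lemma 4.1

Let $k=\lceil2\sqrt{b/\lambda}\rceil$, $W_i=i(i+1)/2$ and $h=\phi_\mu(\theta,\cdot)$. Start from $\mathbf x_0=\mathbf z_0=\mathbf z$ and $\psi_0=-\frac{\lambda W_k}2\|\cdot-\mathbf z\|^2$. For $i=1,\dots,k$, put
$$\mathbf y_i=\frac{W_{i-1}\mathbf x_{i-1}+i\mathbf z_{i-1}}{W_i},\qquad H_i(\mathbf x)=\phi(\theta,\mathbf y_i)+\langle\nabla_{\mathbf x}\phi(\theta,\mathbf y_i),\mathbf x-\mathbf y_i\rangle-\frac\mu2\|\mathbf x\|^2,$$
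$$\psi_i=\psi_{i-1}+iH_i,\qquad \mathbf z_i=\arg\max_{X^n}\psi_i,\qquad \mathbf x_i=\frac{W_{i-1}\mathbf x_{i-1}+i\mathbf z_i}{W_i}.$$
Each $H_i$ is concave, and $h\le H_i\le h+\frac b2\|\cdot-\mathbf y_i\|^2$. Each $\psi_i$ is $2b$-strongly concave, because $\lambda W_k\ge2b$.

We claim that $\psi_i(\mathbf z_i)\le W_ih(\mathbf x_i)$. This holds for $i=0$. By induction,
$$\begin{aligned}\psi_i(\mathbf z_i)&\le W_{i-1}H_i(\mathbf x_{i-1})-b\|\mathbf z_i-\mathbf z_{i-1}\|^2+iH_i(\mathbf z_i)\\&\le W_i\Big[H_i(\mathbf x_i)-\frac{bW_i}{i^2}\|\mathbf x_i-\mathbf y_i\|^2\Big]\le W_ih(\mathbf x_i).\end{aligned}$$
Since $\psi_k$ is $(\lambda+\mu)W_k$-strongly concave,
$$W_kh(\mathbf x)-\frac{\lambda W_k}2\|\mathbf x-\mathbf z\|^2\le\psi_k(\mathbf x)\le W_kh(\mathbf x_k)-\frac{(\lambda+\mu)W_k}2\|\mathbf x-\mathbf z_k\|^2.$$
Return $(\mathbf x_k,\mathbf z_k)$. ∎

### A.2 Proof of Theorem 4.1

Let $P_\mu(\theta)=\max_{\mathbf x}\phi_\mu(\theta,\mathbf x)$, let $\theta_\mu$ minimize it, and put $E=P_\mu-P_\mu(\theta_\mu)$. The function $E$ is convex and nonnegative, and $|E-\Delta|\le\delta/4$. Call an anchor *good* if $E(\bar\theta)\le4\delta$. Our potential is $\Phi=\|c-\theta_\mu\|^2\le1$. The parameters satisfy
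$$\delta^{2/5}\le s\le1,\qquad 5\le sJ\le6,\qquad P^*+6\Lambda\le B\le P^*+9\Lambda.$$

**Failed tests.** Suppose the anchor is good. By convexity, $\Delta(\theta[\theta_\mu])\le5\Lambda$. At a failed test with gradient $g$, put $\Gamma=\phi(\theta[c],\mathbf x)-P^*-5\Lambda$. Then $\Gamma\ge\Lambda$ and $\Delta(\theta[c])\le\Gamma+6\Lambda\le7\Gamma$.

Convexity in $\theta$ gives $s\langle g,c-\theta_\mu\rangle\ge\Gamma$. Hence the update decreases $\Phi$ by at least
$$\frac{2r\Gamma}s-r^2\ \ge\ \frac{r^2\Gamma}\Lambda\ \ge\ r^2\max\Big\{1,\frac{\Delta(\theta[c])}{7\Lambda}\Big\}.\tag{2}$$
In particular, Check terminates.

**One phase.** Write $E_j=E(\bar\theta_j)$. In phase $j$, let $v_t$ and $g_t$ be the iterate and gradient used at step $t$. Lemma 4.1 with $\lambda=\mu t$ telescopes to
$$\sum_{t=1}^M\big[\phi_\mu(\theta_t,\mathbf x)-\phi_\mu(\theta_t,\mathbf x_t)\big]\le\frac\mu2\qquad\text{for all }\mathbf x\in X^n.$$
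By Jensen's inequality, $\sum_t\phi_\mu(\theta_t,\mathbf x_t)\ge MP_\mu(\bar\theta_{j+1})-\mu/2$. We also have $s\langle g_t,v_t-\theta_\mu\rangle\ge\phi_\mu(\theta_t,\mathbf x_t)-P_\mu(\theta[\theta_\mu])$ and $E(\theta[\theta_\mu])\le(1-s)E_j$. Therefore
$$s\sum_{t=1}^M\langle g_t,v_t-\theta_\mu\rangle\ge M\big[E_{j+1}-(1-s)E_j\big]-\frac\mu2.\tag{3}$$

The midpoint steps divide the phase into *segments*. Suppose a segment $I$ starts at $c$ and ends at $v$. The parallelogram law and nonexpansiveness of the projection give
$$\Big\|\frac{c+v}2-\theta_\mu\Big\|^2\le\|c-\theta_\mu\|^2-\eta\sum_{t\in I}\langle g_t,v_t-\theta_\mu\rangle+\frac{\eta^2|I|}2-\frac{\|v-c\|^2}4.\tag{4}$$

Assign a credit of $r^2/4$ to each segment that ends with $\|v-c\|\ge r$. Assign to each failed test the last expression in (2). Let $Z_j$ be the total credit in phase $j$, and let $\Phi_j$ be the potential at its start.

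Put $\omega=s/(\eta M)\in[4\delta/17,\delta/4]$. Note that $\frac\mu{2M}+\frac{s\eta}2\le\frac{s\delta}4$. As long as all tests use good anchors, (2)–(4) give
$$E_{j+1}+\omega(\Phi_{j+1}+Z_j)\le(1-s)E_j+\omega\Phi_j+\frac{s\delta}4.\tag{5}$$
Since $E_0+\omega\Phi_0\le5\delta/2$, summing yields
$$E_{j+1}+s\sum_{i\le j}E_i+\omega\sum_{i\le j}Z_i\le\frac{5\delta}2+\frac{(j+1)s\delta}4\le4\delta.\tag{6}$$

**All anchors are good.** The first anchor is good. Suppose that all anchors up to $\bar\theta_j$ are good. Then (5) and (6) hold with $\Phi_{j+1}$ and $Z_j$ evaluated just before the anchor moves, so $\bar\theta_{j+1}$ is good. By convexity, so are the intermediate anchors. By (2), the tests made during the move preserve (5). This completes the induction.

Taking $j=J-1$ in (6) gives $\frac1J\sum_{i<J}E_i\le3\delta/4$. So the output has excess at most $\delta$. It also gives $\sum_iZ_i\le17$.

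**Number of queries.** At most $17/r^2$ tests fail. The number of calls to Check is at most $68/r^2+J(1+\lceil1/r\rceil)$. This is $O(r^{-2})$, because $J/r\le6/\Lambda\le6/r^2$. So the strong attacks use $O(\delta^{-6/5}(1+\sqrt{b/\Lambda}))$ queries. The training steps use at most
$$J\sum_{t=1}^M\Big(2+2\sqrt{\frac b{\mu t}}\Big)=O\big(\delta^{-2}+\delta^{-3/2}\sqrt{b/s}\big)=O\big(\delta^{-2}+\delta^{-6/5}\sqrt{b/\Lambda}\big).$$

**Total excess.** The starting model and every model that passes a test have excess at most $10\Lambda$. Every training query, and the first test of every Check, is within distance $\Lambda=sr$ of such a model:

- a training query has $\|v-c\|<r$;
- a midpoint step moves $c$ by at most $(r+\eta)/2\le r$;
- an anchor step has length at most $sr$, since $\|\bar\theta_{j+1}-\bar\theta_j\|\le s$.

These queries therefore have excess at most $11\Lambda$. By (2) and $\sum_iZ_i\le17$, the excesses of the failed tests sum to at most $119\Lambda/r^2$. Each test uses $O(1+\sqrt{b/\Lambda})$ queries, so $\sum_t\Delta_t\le C\Lambda Q$.

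**Largest excess.** We use the suffix argument of Shamir and Zhang [18]. Let $c^0,\dots,c^k$ be the first $k+1$ points tested in one Check. Let $g^i$ be the corresponding gradients and $h_i=\Delta(\theta[c^i])$. Then
$$h_i-h_j\le\Lambda+s\langle g^i,c^i-c^j\rangle,\qquad \sum_{i=j}^k\langle g^i,c^i-c^j\rangle\le\frac{(k-j+1)r}2.$$
The second inequality follows by telescoping squared distances to $c^j$.

Thus the mean $\bar h_j$ of $h_j,\dots,h_k$ is at most $h_j+\frac32\Lambda$. For $j<k$,
$$(k-j)\bar h_{j+1}=(k-j+1)\bar h_j-h_j\le(k-j)\bar h_j+\tfrac32\Lambda.$$
It follows that $h_k\le h_0+\frac32\Lambda(1+\sum_{i=1}^k1/i)$. Since $h_0\le11\Lambda$ and $k\le17/r^2$, this is at most $C\Lambda\log(1/\delta)$. ∎

### A.3 Proof of Theorem 4.2

Every model has excess at most $1$. For $i=1,2,\dots$, run ATC with $\delta=\Lambda=2^{-i}$, starting from the previous output. Let $Q_i=4^i+\sqrt b\,2^{17i/10}$. Pad run $i$ to exactly $\lceil CQ_i\rceil$ queries by querying its output. Its area is $O(2^{-i}Q_i)$.

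If query $T$ lies in run $I\ge2$, then $T=\Theta(Q_I)$. Hence $2^{-I}=\Theta(T^{-1/2}+(\sqrt b/T)^{10/17})$. The area bounds grow geometrically, so $S(T)=O(2^{-I}T)$. Theorem 4.1 also gives $\Delta_T=O(I2^{-I})$, with $I=O(\log 2T)$.

If query $T$ lies in the first run, then $T=O(1+\sqrt b)$, and both claims follow from $\Delta_t\le1$. ∎

## B Proof of Section 5

### B.1 The Hard Function

Fix $\sigma\in(0,1]$, $L>0$, integers $1\le K\le\sigma^{-2}$ and $m\ge1$, and $\gamma\in\{0,K^{-1/2}\}$. Put
$$N=Km,\qquad \zeta=\frac\sigma{32N},\qquad \tau=\frac\zeta{2\sqrt N}.$$
The indices $0,\dots,N$ form a chain, and the multiples of $m$ are its *gates*. For $k\ge1$, let $\pi(k)=m\lfloor(k-1)/m\rfloor$ be the last gate before $k$. The indices $\pi(k)+1,\dots,\pi(k)+m$ form the *stage* of $k$.

The model variable is $u=(u_0,\dots,u_N)$. Write $w_k=\sqrt K\,u_k$ at gates and $w_k=\sqrt N\,u_k$ elsewhere. The attack variables are $y,z\in\mathbb R^N$.

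Consider nonnegative weights $p=(p_0,\dots,p_N)$ and $q=(q_1,\dots,q_N)$, each with sum at most $1$. At every index that is not a gate, impose the caps
$$p_k\le\frac1{N\sigma^2},\qquad q_k\le\frac1m.$$
Define the tails $\bar p_k=\sum_{i=k}^Np_i$ and $\bar q_k=\sum_{i=k}^{\pi(k)+m}q_i$. Define the tie-breaking term $\rho(p)=\sum_k(3kp_k+p_k^2/2)$. The hard function is
$$\begin{aligned}f(u,y,z)=\max_{p,q}\Big\{&\sigma\sum_{k=0}^Np_k(1-w_k)+\gamma\sum_{k=1}^Nq_k(w_{\pi(k)}-w_k)-\zeta\rho(p)-\zeta\rho(q)\\&-\frac L2\sum_{k=1}^N\Big(\frac{\bar p_k}{\sqrt N}-y_k-\tau\Big)_+^2-\frac L2\sum_{k=1}^N\Big(\frac{\bar q_k}{\sqrt m}-z_k-\tau\Big)_+^2\Big\}.\end{aligned}\tag{7}$$

The weights $p$ punish a model that has not reached the end of the chain. The weights $q$ punish a drop within one stage. We will see that the chain is revealed quickly only when the last known gate has a large value, and that such a value creates a large drop.

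**Lemma B.1.** *The function $f$ is differentiable. It is convex, smooth and $3$-Lipschitz in $u$, and concave and $L$-smooth in $(y,z)$.*

*Proof.* The objective in (7) is affine in $u$ and strongly concave in $(p,q)$. So the maximizer is unique and Lipschitz in $u$. Danskin's theorem gives differentiability, with the gradient of $f$ equal to that of the objective at the maximizer. Convexity and smoothness in $u$ follow.

The squared norm of the $u$-gradient of $\sigma\sum p_kw_k$ is
$$\sigma^2K\sum_{\text{gates}}p_k^2+\sigma^2N\sum_{\text{others}}p_k^2\le\sum_kp_k\le1.$$
The same calculation applies to $\gamma\sum q_kw_k$. The gradient of $\gamma\sum q_kw_{\pi(k)}$ has norm at most $\gamma\sqrt K\sum q_k\le1$. Together these give the Lipschitz bound.

The objective is jointly concave in $(p,q,y,z)$, so $f$ is concave in $(y,z)$. Adding $\frac L2\|(y,z)\|^2$ makes the objective convex in $(y,z)$ for each $(p,q)$, and hence makes $f$ convex in $(y,z)$. These two facts give $L$-smoothness. ∎

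Define the *advance* by $\alpha(g)=1$ if $m=1$, and otherwise by
$$\alpha(g)=1+\Big\lfloor2m\sqrt{\max\{K^2\sigma^3\min(g_+,1),\ \gamma g_+\}/L}\Big\rfloor.$$

**Lemma B.2.** *Let $0\le F<N$, and suppose that $|u_k|,|y_k|,|z_k|\le\tau$ for all $k>F$. Put $g=w_{\pi(F+1)}$ and $F'=\min\{N,F+\alpha(g)\}$. Then the gradient of $f$ vanishes at all indices above $F'$. Its value and gradient do not change if the coordinates above $F'$ are set to zero.*

*Proof.* We first show that the maximizer is supported on indices at most $F'$. We use three facts:

- For $k>F$, we have $|w_k|\le\zeta/2$.
- Moving weight to an earlier index, or deleting it from an index $k\ge1$, improves the tie-breaking term at rate at least $2\zeta$.
- These operations do not increase any tail, provided a move of $q$ stays within its stage.

*The weights $p$.* Let $e$ be the last index with $p_e>0$, and suppose $h=e-F-1\ge1$. For $F<k<e$, moving weight from $e$ to $k$ would increase the objective at rate at least $2\zeta-\zeta>0$. So this move is infeasible. Every such $k$ is therefore a non-gate at its cap, which already rules out $m=1$. For these $k$,
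$$\frac{\bar p_k}{\sqrt N}-y_k-\tau\ge\frac{e-k}{N^{3/2}\sigma^2}-2\tau\ge\frac{e-k}{2N^{3/2}\sigma^2}.$$

Moving weight from $e$ to the gate $\pi(F+1)\le F$ is feasible. It changes the objective at rate at least
$$-\sigma g+\frac L{\sqrt N}\sum_{F<k<e}\frac{e-k}{2N^{3/2}\sigma^2}\ \ge\ -\sigma g+\frac{Lh^2}{4N^2\sigma^2}.$$
Deleting weight from $e$ gives the same estimate with $1$ in place of $g$. Neither rate can be positive, so $h^2\le4m^2K^2\sigma^3\min(g,1)/L$.

*The weights $q$.* Let $e$ now be the last index with $q_e>0$, and suppose $h=e-F-1\ge1$. If $\pi(e)>F$, deleting weight from $e$ increases the objective. So $\pi(e)=\pi(F+1)$, and the indices $F+1,\dots,e$ lie in one stage. This again rules out $m=1$.

As before, $q_k=1/m$ for $F<k<e$. Hence $\bar q_k/\sqrt m-z_k-\tau\ge(e-k)/(2m^{3/2})$ for these $k$. Deleting weight from $e$ changes the objective at rate at least $-\gamma g+Lh^2/(4m^2)$. So $h^2\le4m^2\gamma g/L$.

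Both supports are thus contained in $\{0,\dots,F'\}$. For $k>F'$ the tails vanish and $y_k,z_k\ge-\tau$, which proves the gradient claim.

The truncated point satisfies the same hypotheses with the same $g$. The objectives at the two points agree on all weights supported in $\{0,\dots,F'\}$. So they have the same maximizer, value and gradient. ∎

### B.2 Proof of Theorem 5.1

**The instance.** Put $\sigma=96\delta/a$ and $L=3b/(16a)$. The parameters $K,m,\gamma$ are chosen at the end and do not depend on $d$. By rescaling the variables, we may take $\Theta$ to be the unit ball of $\mathbb R^d$ and $X=[-d^{-1/2},d^{-1/2}]^d\subset\Theta$.

Let $U\in\mathbb R^{d\times(N+1)}$ and $V\in\mathbb R^{d\times2N}$ have independent uniform entries $\pm d^{-1/2}$. Each column carries the index of the corresponding coordinate of $u$, $y$ or $z$. Give every training instance the loss
$$\ell_i(\theta,x)=\frac a{48}f(u,y,z),\qquad u=4U^\top\theta,\quad (y,z)=4V^\top x.$$

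Let $\mathcal E$ be the event that $\|U\|,\|V\|\le2$ and that both $4U^\top X$ and $4V^\top X$ contain the centered ball of radius $2$. We claim that $\Pr(\mathcal E)\to1$ as $d\to\infty$.

By the law of large numbers, $V^\top V\to I$. The support function of $V^\top X$ at a unit vector $v$ is the mean of $d$ independent copies of $|\langle\xi,v\rangle|$, where $\xi$ is a uniform sign vector. This variable has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, its mean is at least $1/\sqrt3>1/2$. The support functions are $\sqrt{2N}$-Lipschitz, so convergence to the mean is uniform on the sphere. The same argument applies to $U$.

On $\mathcal E$, Lemma B.1 gives Assumption 4.1 with $G_\theta=a/2$, $L_x=b/4$ and $D_\theta=D_x=2$.

**The robust loss.** Work on $\mathcal E$. Taking $x=0$ and $p=q=0$ shows that $P\ge0$. The point with all $w_k=1$ has $\|u\|^2\le3$, so it is attained in $\Theta$, and there $P\le0$. Hence $P^*=0$. Also $P(0)\le a\sigma/48=2\delta$.

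Suppose that $|u_k|\le\tau$ for all $k>F$, where $F<N$, and let $g=w_{\pi(F+1)}$. Let $p$ be the unit weight at $N$. Let $q$ be the unit weight at the gate $\pi(F+1)+m$ if $g>0$, and zero otherwise.

The attack $(y,z)=(\bar p/\sqrt N,\bar q/\sqrt m)$ has norm at most $\sqrt2$, so it is attained in $X$. It makes both quadratic sums in (7) vanish. Therefore
$$\frac{48}a\Delta(\theta)\ \ge\ \sigma+\gamma g_+-(6N+2)\zeta\ \ge\ \frac{3\sigma}4+\gamma g_+.\tag{8}$$
In particular, $\Delta(\theta)>\delta$.

**Hiding the chain.** Define an ideal run with $F_0=0$. If $F_{t-1}<N$, let $g_t$ be the value of $w_{\pi(F_{t-1}+1)}$ at $\theta^t$, and set $F_t=\min\{N,F_{t-1}+\alpha(g_t)\}$. Otherwise set $F_t=N$. To answer query $t$, set all coordinates above $F_t$ to zero, both in the argument of $f$ and in its gradient. This answer uses only columns with index at most $F_t$.

Fix $t$ and $k$. The event $\{F_{t-1}<k\}$ is determined by the method's random seed and the columns with index below $k$. On this event, so is query $t$. The columns with index $k$ are independent of these data.

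Conditionally, each of the $2n+1$ coordinates of query $t$ with index $k$ therefore has mean zero and variance at most $16/d$. By Chebyshev's inequality and a union bound, except with probability
$$\frac{16TN(2n+1)}{d\tau^2},$$
all coordinates above $F_{t-1}$ have magnitude at most $\tau$ at every query $t\le T$. In that case, Lemma B.2 shows by induction that the ideal and real runs coincide.

Choose $d$ so large that this exceptional probability is at most $1/8$ and $\Pr(\mathcal E)\ge1/2$. Then some fixed $(U,V)\in\mathcal E$ has exceptional probability at most $1/4$ over the seed. We use this instance.

Outside the exceptional event, (8) shows that $\Delta_t\le\delta$ requires $F_{t-1}=N$. So if any of the $T$ queries has excess at most $\delta$, then
$$\sum_{t\le T:\ F_{t-1}<N}\alpha(g_t)\ \ge\ N=Km.\tag{9}$$

**Choice of parameters.**

(i) Take $K=\lfloor\sigma^{-2}\rfloor$, $m=1$ and $\gamma=0$. Then (9) gives $T\ge K$.

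(ii) Take $K=1$, $m=\lceil\sqrt{L/\sigma^3}\rceil$ and $\gamma=0$. Then $\alpha\le3m\sqrt{\sigma^3/L}$, and (9) gives $T\ge\frac13\sqrt{L/\sigma^3}$.

(iii) Take $K=\lfloor\sigma^{-6/5}\rfloor$, $m=\lceil\sqrt{2L/\sigma}\rceil$ and $\gamma=K^{-1/2}$. Then $K^2\sigma^3\le\gamma$. For each term of (9), inequality (8) gives $48\Delta_t/a\ge\max\{\sigma/2,\gamma(g_t)_+\}$. Hence
$$\alpha(g_t)\le3m\sqrt{\frac{48\Delta_t}{aL}}=48m\sqrt{\frac{\Delta_t}b}.$$
By (9), $\sum_{t\le T}\sqrt{\Delta_t}\ge K\sqrt b/48$.

Substituting the values of $\sigma$ and $L$ gives the three inequalities. ∎

### B.3 Proof of Theorem 5.2

**Part 1.** The upper bound follows from Theorem 4.2 and $\Delta_t\le a$.

For the lower bound, first take $\delta$ to be a small constant times $a/\sqrt T$, so that (i) fails. Theorem 5.1 gives $\mathbb E\,S(T)=\Omega(a\sqrt T)$.

Next take $\delta=\min\{a/96,\ a^{12/17}b^{5/17}T^{-10/17}\}$ and use (iii). With probability at least $3/4$, either $S(T)\ge T\delta$, or Cauchy-Schwarz gives
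$$S(T)\ge\frac{c_0^2(a/\delta)^{12/5}b}T\ge c_0^2T\delta.$$
The larger of the two lower bounds has the claimed order.

**Part 2.** On each instance of Theorem 5.1, the method's success event intersects the event of probability $3/4$. So (i) and (ii) hold. On the third instance, $T\sqrt\Lambda\ge\sum_t\sqrt{\Delta_t}$ and (iii) give the last term of (1).

For the upper bound, run ATC with $\Lambda'=\min\{\Lambda/C,\ a^{2/5}\delta^{3/5}\}$ in place of $\Lambda$, for a sufficiently large $C$. Pad the run with queries at its output until it exceeds the query bound of Theorem 4.1. The number of queries has the order in (1), and their mean excess is $O(\Lambda')\le\Lambda$.

A bound on every $\Delta_t$ implies the same bound on the mean, so the lower bound carries over to that requirement. For its upper bound, replace $\Lambda$ by $\Lambda/\log(a/\delta)$ and use the last inequality of Theorem 4.1. ∎
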